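# A Short Proof of the Equivalence of the Basic Arc-Flow and One-Cut Formulations for Bin Packing and Cutting Stock Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the basic (unreduced) arc-flow and one-cut formulations of the one-dimensional bin packing and cutting stock problems, with integer item widths smaller than the bin capacity. These formulations are known to have the same continuous relaxation value. We give a short, self-contained proof in which no fractional solution is decomposed or put in normal form. The demands enter each model only as right-hand sides, so clearing the denominators of a fractional solution gives an integer solution for a multiple of the demands. Both relaxation values therefore equal $\min_{k\ge 1}\mathrm{OPT}(kd)/k$, where $\mathrm{OPT}(kd)$ is the number of bins needed for $k$ times the demand vector $d$.

**Keywords:** bin packing, cutting stock, arc-flow, one-cut, equivalent models.

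## 1 Introduction

In the *cutting stock problem* (CSP), prescribed numbers of items of given widths must be cut from as few identical stocks as possible. Listing the items one by one and calling the stocks bins gives the *bin packing problem* (BPP).

Three integer programming models for these problems are classical. Gilmore and Gomory (1961) used a variable for each way of filling a bin. Rao (1976) and Dyckhoff (1981) introduced *one-cut*, which has a variable for each way of splitting a piece in two. Wolsey (1977) and Valério de Carvalho (1999) developed *arc-flow*, in which a bin is a path in a network. The latter showed by flow decomposition that arc-flow yields the Gilmore–Gomory bound. General treatments of this link are given by de Lima et al. (2022) and Yamín et al. (2026), and flows on acyclic hypergraphs were studied by Martin et al. (1990).

The strength of one-cut was settled much later. Delorme and Iori (2020, Proposition 1 of the 2017 preprint) proved that one-cut and arc-flow have the same continuous relaxation value. Martinovic et al. (2018) gave a constructive proof that also covers the pattern-based model, and Martinovic and Scheithauer (2016) compared analogous models for the skiving stock problem. We could not consult the full texts of these last two articles, so our detailed comparison is with the first.

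The obstacle is that one-cut may recut both pieces produced by a cut, so its solutions describe trees rather than paths. Delorme and Iori decompose fractional solutions into weighted paths and weighted binary trees. They then left-align the paths and make the trees right-sided by an additional family of inequalities. Finally, they define two transformations and verify the constraints for each of them.

In this paper, we avoid these steps by changing the demands. Specifically:

- We observe that all valid CSP formulations in which the demands occur only as homogeneous linear right-hand sides have the same continuous relaxation value;
- We deduce the equivalence of the basic arc-flow, one-cut, and Gilmore–Gomory formulations from the mere fact that their integer solutions describe packings.

Neither ingredient is new. The validity of the integer models goes back to their authors, and we prove it again in full. Clearing denominators is the standard way to relate fractional and $k$-fold covering numbers (see Scheinerman and Ullman 1997, Chapter 1). Our contribution is to note that together they settle the equivalence. The only result used without proof is that *a feasible and bounded linear program with rational data has a rational optimal solution* (see, e.g., Schrijver 1986).

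Section 2 recalls the models, Section 3 states the results, and Section 4 concludes. The proofs are collected in the appendix.

## 2 The CSP and its classical formulations

### 2.1 Problem description and notation

Fix an integer capacity $c$ and distinct integer widths $w_1,\dots,w_m$ with $0<w_j<c$. Let $\mathbb N=\{0,1,2,\dots\}$. For a demand vector $d\in\mathbb N^m$, let $\mathrm{OPT}(d)$ be the least number of bins of capacity $c$ that hold $d_j$ items of width $w_j$ for every $j$. A BPP instance takes this form once equal items are grouped.

We write $F(d)$ for formulation $F$ with demands $d$, and $L(F(d))$ for the optimal value of its continuous relaxation. Two formulations are *equivalent* if these values agree on every instance.

Let $\mathcal W=\{w_1,\dots,w_m\}$ and $w_{\min}=\min\mathcal W$. The sets of partial fillings and of residual widths are

$$\mathcal S=\Big\{\sum\nolimits_j a_jw_j:\ a\in\mathbb N^m,\ \sum\nolimits_j a_jw_j\le c\Big\},\qquad \mathcal R=\{c-s:\ s\in\mathcal S,\ c-s\ge w_{\min}\}.$$

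None of these sets depends on $d$.

### 2.2 Pattern-based formulation

Let $P=\{a\in\mathbb N^m:\sum_j a_jw_j\le c\}$ be the set of *patterns*. The Gilmore–Gomory formulation is

$$(F_{GG})\qquad \min\Big\{\sum\nolimits_{a\in P}\xi_a:\ \sum\nolimits_{a\in P}\xi_a\,a\ge d,\ \ \xi\in\mathbb N^P\Big\}.\tag{1}$$

A solution is a list of bins that covers the demands, so the optimal value is $\mathrm{OPT}(d)$.

### 2.3 Pseudo-polynomial formulations

The *one-cut formulation* uses the set of cuts $\mathcal K=\{[p,q]:p\in\mathcal R,\ q\in\mathcal W,\ p>q\}$. Cut $[p,q]$ replaces a piece of width $p$ by a left piece of width $q$ and a right piece of width $p-q$. Variable $y_{pq}$ counts how often it is performed. For a fixed width $q$, the numbers of pieces created and consumed are

$$\mathrm{made}(q)=\sum_{p:\,[p,q]\in\mathcal K}y_{pq}+\sum_{r:\,[q+r,r]\in\mathcal K}y_{q+r,r},\qquad \mathrm{used}(q)=\sum_{r:\,[q,r]\in\mathcal K}y_{qr}.$$

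With $L_{w_j}=d_j$, and $L_q=0$ for $q\notin\mathcal W$, the model is

$$(F_{OC})\qquad \min\ z=\sum_{q\in\mathcal W}y_{cq}\tag{2}$$

$$\text{s.t.}\quad \mathrm{made}(q)-\mathrm{used}(q)\ge L_q\qquad q\in(\mathcal W\cup\mathcal R)\setminus\{c\}\tag{3}$$

$$y\in\mathbb N^{\mathcal K}.\tag{4}$$

The three sums in (3) are those that Delorme and Iori index by $A(q)$, $B(q)$, and $C(q)$. They define the last two sets only for $q\in\mathcal R$. Our last two sums are indeed empty for $q\in\mathcal W\setminus\mathcal R$, because only widths in $\mathcal R$ are cut, and every right piece of width at least $w_{\min}$ has its width in $\mathcal R$.

The *arc-flow formulation* uses a graph with vertices $0,1,\dots,c$. Its arc set $\mathcal A$ consists of the *item arcs* $(s,s+w_j)$ with both ends in $\mathcal S$ and the *loss arcs* $(s,s+1)$ for $0\le s<c$. The model is

$$(F_{AF})\qquad \min\ z\tag{5}$$

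$$\text{s.t.}\quad \sum_{t:\,(v,t)\in\mathcal A}x_{vt}-\sum_{s:\,(s,v)\in\mathcal A}x_{sv}=\begin{cases}z&\text{if }v=0\\-z&\text{if }v=c\\0&\text{otherwise}\end{cases}\tag{6}$$

$$\sum_{s:\,(s,s+w_j)\in\mathcal A}x_{s,s+w_j}\ge d_j\qquad j=1,\dots,m\tag{7}$$

$$x\in\mathbb N^{\mathcal A}.\tag{8}$$

## 3 Relations among the models

Call a formulation *homogeneous* if it can be written as

$$F(d):\qquad \min\{g^{\top}u:\ Mu\ge Hd,\ u\in\mathbb N^n\},\tag{9}$$

where the vector $g\ge0$ and the matrices $M$ and $H$ are rational and do not depend on $d$. They may depend on $c$ and on the widths.

Two lemmas are needed. The first is the classical fact that the integer models are valid.

**Lemma 1** *For every $d\in\mathbb N^m$, the integer programs $F_{AF}(d)$ and $F_{OC}(d)$ have optimal value $\mathrm{OPT}(d)$.*

*Proof.* See Appendix A. □

The second says that the integer optima of a homogeneous formulation determine its relaxation value.

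**Lemma 2** *Let $F$ be homogeneous, and suppose that $F(d)$ has optimal value $\mathrm{OPT}(d)$ for every $d\in\mathbb N^m$. Then, with $k$ ranging over the positive integers,*

$$L(F(d))=\min_{k\ge1}\frac{\mathrm{OPT}(kd)}{k}.$$

*Proof.* See Appendix B. □

The right-hand side does not involve $F$, and this gives the main result.

**Proposition 1** *$F_{AF}$ and $F_{OC}$ are equivalent. More precisely, for every instance as in Section 2.1,*

$$L(F_{AF}(d))=L(F_{OC}(d))=L(F_{GG}(d))=\min_{k\ge1}\frac{\mathrm{OPT}(kd)}{k}.$$

*Proof.* See Appendix C. □

We illustrate the argument on a solution taken from Delorme and Iori. They use it to show that their transformation can produce a negative flow if the additional inequalities are not imposed.

**Example 1** *Let $c=11$, $w=(7,4,3)$, and $d=(1,1,1)$, and consider the fractional one-cut solution $\bar y_{11,7}=4/3$, $\bar y_{7,3}=1/3$, $\bar y_{4,3}=2/3$.*

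The vector $3\bar y$ is an integer solution for demands $(3,3,3)$. Performing its cuts on four stocks gives the bins $(3,4,4)$, $(7,3)$, $(7,3)$, and $(7,4)$. We write each bin as a path and divide by 3, obtaining

$$\bar x_{0,3}=\bar x_{3,7}=1/3,\qquad \bar x_{0,7}=1,\qquad \bar x_{7,10}=\bar x_{10,11}=\bar x_{7,11}=2/3.$$

This is a fractional arc-flow solution of the same value, $4/3$. The recut left piece of width 7 needed no special treatment.

We close the section with two remarks.

**Remark 1** *Every feasible solution of the relaxation of $F_{AF}$ or $F_{OC}$, optimal or not, is matched by a feasible solution of the other relaxation with the same cost.*

Indeed, the optimal values agree, and the cost of an optimal solution can be raised by any amount. In arc-flow, add flow along the path of loss arcs. In one-cut, increase $y_{c,w_1}$.

**Remark 2** *Homogeneity cannot be dropped from Lemma 2.*

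Restricting (1) to the *proper* patterns $a\le d$ preserves validity but makes the columns depend on $d$. In Example 1, a proper pattern holds at most two of the three items, so the relaxation value is at least $3/2>4/3$. For the same reason, Lemma 2 does not apply to versions of arc-flow and one-cut that are reduced by means of the demands. The equivalence stated by Delorme and Iori also concerns the basic models.

## 4 Conclusions

The basic arc-flow and one-cut formulations are equivalent because both relaxations measure the least number of bins per copy of the order when the order may be repeated. The same holds for every valid homogeneous formulation. Hence a valid formulation can improve on the Gilmore–Gomory bound only if it uses the demands in a way that (9) does not allow.

## Appendix

### Appendix A Proof of Lemma 1

**A packing gives a solution of each model.** Take a packing into $\mathrm{OPT}(d)$ bins, none of which is empty. For a bin with item widths $q_1,\dots,q_t$, put $s_0=0$ and $s_i=q_1+\dots+q_i\in\mathcal S$.

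For arc-flow, send one unit along the item arcs $(s_{i-1},s_i)$ and then along loss arcs from $s_t$ to $c$. The sum of these flows over all bins satisfies (6)–(8) with $z=\mathrm{OPT}(d)$.

For one-cut, detach the items from a stock by the cuts $[c-s_{i-1},q_i]$ for $i=1,\dots,t$. Omit the last cut if $s_t=c$, since the remaining piece is then the last item. Every cut performed has $c-s_{i-1}>q_i\ge w_{\min}$, so it belongs to $\mathcal K$. Only the first cut acts on width $c$, and it is never omitted because $q_1<c$. Thus the vector $y$ that counts the cuts over all bins has cost $\mathrm{OPT}(d)$. For $q<c$, the number of pieces of width $q$ left at the end is $\mathrm{made}(q)-\mathrm{used}(q)$. The final pieces include all the items, so (3) holds.

**An integer arc-flow solution gives a packing.** Let $x$ have value $z$. If $z>0$, follow arcs of positive flow from vertex 0. All arcs point to the right, so by (6) the walk ends at $c$. Subtract one unit along this path and repeat. After $z$ rounds, flow is conserved at every vertex of an acyclic graph, so no flow remains.

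For each path, open a bin and put in it an item of width $w_j$ for each arc of length $w_j$ on the path. The items fit because the arc lengths on a path sum to $c$. By (7), the $z$ bins cover the demands, so $\mathrm{OPT}(d)\le z$.

**An integer one-cut solution gives a packing.** Let $y$ have value $z$. Take $z$ stocks and perform each cut $[p,q]$ exactly $y_{pq}$ times, in order of non-increasing $p$. There are always enough pieces to do so. For $p=c$, this is (2). When a width $p<c$ is reached, every cut that creates this width has been performed, since such cuts act on larger widths, and no piece of width $p$ has yet been cut. Thus $\mathrm{made}(p)$ pieces are available, and $\mathrm{made}(p)\ge\mathrm{used}(p)$ by (3).

At the end, there are $\mathrm{made}(w_j)-\mathrm{used}(w_j)\ge d_j$ pieces of width $w_j$ for every $j$. They were cut from $z$ stocks of width $c$, so $\mathrm{OPT}(d)\le z$. □

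### Appendix B Proof of Lemma 2

If $u$ is an optimal solution of $F(kd)$, then $u/k$ is feasible for the relaxation of $F(d)$. Hence $L(F(d))\le\mathrm{OPT}(kd)/k$ for every $k\ge1$.

The relaxation is therefore feasible, and it is bounded because $g\ge0$. Take a rational optimal solution $\bar u$ and a positive integer $k$ such that $k\bar u$ is integer. Then $k\bar u$ is feasible for $F(kd)$, so $\mathrm{OPT}(kd)\le k\,g^{\top}\bar u=k\,L(F(d))$. □

### Appendix C Proof of Proposition 1

The index sets and coefficients of (1), (2)–(4), and (5)–(8) do not depend on $d$. Move $z$ to the left in (6) and write each equation as two inequalities. Since $z$ is the flow leaving vertex 0, declaring $z\in\mathbb N$ changes neither the model nor its relaxation. Every right-hand side is now either 0 or some $d_j$, so the three formulations are homogeneous. By Lemma 1 and Section 2.2, each has optimal value $\mathrm{OPT}(d)$ for every $d$. Lemma 2 applies to all three. □

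## References

Delorme M, Iori M (2020) Enhanced pseudo-polynomial formulations for bin packing and cutting stock problems. *INFORMS Journal on Computing* 32:101–119. Our numbering and description follow the preprint of October 13, 2017.

de Lima VL, Alves C, Clautiaux F, Iori M, Valério de Carvalho JM (2022) Arc flow formulations based on dynamic programming: Theoretical foundations and applications. *European Journal of Operational Research* 296:3–21.

Dyckhoff H (1981) A new linear programming approach to the cutting stock problem. *Operations Research* 29:1092–1104.

Gilmore PC, Gomory RE (1961) A linear programming approach to the cutting-stock problem. *Operations Research* 9:849–859.

Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. *Operations Research* 38:127–138.

Martinovic J, Scheithauer G (2016) Integer linear programming models for the skiving stock problem. *European Journal of Operational Research* 251:356–368.

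Martinovic J, Scheithauer G, Valério de Carvalho JM (2018) A comparative study of the arcflow model and the one-cut model for one-dimensional cutting stock problems. *European Journal of Operational Research* 266:458–471.

Rao MR (1976) On the cutting stock problem. *Journal of the Computer Society of India* 7:35–39.

Scheinerman ER, Ullman DH (1997) *Fractional Graph Theory* (New York: Wiley).

Schrijver A (1986) *Theory of Linear and Integer Programming* (Chichester: Wiley).

Valério de Carvalho JM (1999) Exact solution of bin-packing problems using column generation and branch-and-bound. *Annals of Operations Research* 86:629–659.

Wolsey LA (1977) Valid inequalities, covering problems and discrete dynamic programs. *Annals of Discrete Mathematics* 1:527–538.

Yamín D, van Hoeve WJ, Ralphs TK (2026) Dantzig-Wolfe and arc-flow reformulations: A systematic comparison. Preprint, arXiv:2602.22589.
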